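# BATCH NORMALIZATION AND RELU EXPLODE GRADIENTS FOR ALL WEIGHTS UNLESS ACTIVATIONS ARE CORRELATED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks built from batch normalization and ReLU amplify the squared gradient by about $\pi/(\pi-1)$ per layer at initialization. Existing derivations average over random weights, so they cannot say what training has to change. We prove gradient explosion for arbitrary weights, assuming Gaussian input and conditions on the forward activations only. To avoid it, a network must correlate neurons in different layers, nearly duplicate neurons within a layer, or concentrate variance in large eigenvalues of the activation correlation matrix. Each of these can succeed alone. When pairwise correlations are weak and the eigenvalues are at most $\Lambda$, the smallest possible rate is exactly $\pi(\Lambda+1)/(\pi(\Lambda+1)-2)$. For bounded weights, we also compute the size of the gradient from pairwise forward correlations.

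## 1 INTRODUCTION

Batch normalization fixes the scale of the forward signal, yet the backward signal can grow exponentially with depth (Philipp et al., 2017). Yang et al. (2019) established this for general activations in a mean field theory with i.i.d. Gaussian weights, at a symmetric fixed point. For ReLU and large batches their rate tends to $\pi/(\pi-1)$, a constant also found by Luther & Seung (2019). Labatie (2019) studied the same growth in random networks. Meterez et al. (2024) avoided it with linear activations and random orthogonal weights, and Soleymani et al. (2026) constructed particular weights with exponentially large Lipschitz constants. These results concern random or specially chosen weights.

Our starting point is *Training Instability and Disharmony between ReLU and Batch Normalization* (Anonymous; see also Paik & Choi, 2023). That paper derives the constant from three assumptions at every layer: independent normal activations, random weights, and a gradient uncorrelated with the activations. It then observes that training removes the explosion, and suggests that correlation between activations is the main reason.

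This suggestion concerns trained weights, which may depend on each other and on the data distribution in any way. Such weights might conceivably cancel the gradient while leaving the activations as uncorrelated as before. We show that they cannot.

- Theorem 1 obtains $\pi/(\pi-1)$ with no assumption on the weights or on the hidden gradients.
- Theorem 2 proves that correlation is necessary to stop the explosion, for every non-affine Lipschitz activation.
- Theorem 3 expresses the gradient through forward correlations.
- Theorem 4 shows that our rate for weakly correlated neurons is optimal.

We know of no earlier lower bound on this explosion that holds uniformly over the weights.

Several ingredients are borrowed. Normal approximation through inner products of gradients is due to Chatterjee (2009) and Nourdin & Peccati (2012). Removing the linear part of an activation is familiar from orthogonal message passing (Ma & Ping, 2017). Dudeja et al. (2023) analyzed such iterations for matrices with random signs, and Gorini et al. (2026) treated classes of deterministic matrices. Our forward covariance recursion has the form used in Gaussian equivalence (Goldt et al., 2021). Schröder et al. (2024) conjectured it, with a finer error term than ours, for deep structured random weights.

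## 2 HOW GRADIENT EXPLOSION OCCURS WITHOUT RANDOM WEIGHTS

Let $X\sim N(0,I_d)$, and consider layers $z^0,\dots,z^L\in\mathbb R^n$ given by

$$z^0=\mathrm{BN}(W^{\rm in}X),\qquad z^{l+1}=\mathrm{BN}\big(W^l\phi(z^l)+b^l\big).\tag{1}$$

The weights are deterministic, and expectations are over the input. As in the source paper, we ignore sampling error: BN standardizes each coordinate by its exact mean and variance, the latter assumed positive. The *effective weights* are the weights with each row divided by the corresponding standard deviation. We label neurons by $a,b$ and write $\Sigma^l$ for the correlation matrix of $z^l$.

The *gain* of neuron $a$ is $G_a=\mathbb E|\nabla_X z_a|^2$, and $G^l$ is its average over layer $l$. If an independent centered vector with identity covariance is backpropagated from layer $L$, then $G^L$ is the ratio of the total gradient variances at the input and the output.

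For a symmetric matrix, $\operatorname{tr}S_+$ denotes the sum of the positive eigenvalues. In the following theorems, $\varepsilon$ does not depend on $n$, $d$ or the weights.

**Theorem 1.** *Let $\phi=\mathrm{ReLU}$. For all $L$ and $\delta>0$ there is $\varepsilon>0$ with the following property. Suppose that all but $\varepsilon n$ neurons are within Kolmogorov distance $\varepsilon$ of $N(0,1)$, and that $\operatorname{tr}(\Sigma^l-I)_+\le\varepsilon n$ for every $l$. Then*

$$G^L\ \ge\ \Big(\frac{\pi}{\pi-1}\Big)^L-\delta .$$

*If the effective weights also have spectral norm at most $M$, and $\varepsilon$ may depend on $M$, then $|G^L-(\pi/(\pi-1))^L|\le\delta$.*

*Proof.* See Appendix A.5. □

Thus a forward pass in which every layer looks normal and uncorrelated is enough to force the explosion.

### 2.1 HOW MUCH CORRELATION IS NEEDED TO STOP IT?

We now drop normality and let each neuron have its own activation $\phi_a$ from a family $\mathcal F$. Throughout, $g$ is a standard normal variable. We assume that $\mathcal F$ is uniformly Lipschitz, contains no affine function, and is compact in the norm $(\mathbb E[\phi(g)^2+\phi'(g)^2])^{1/2}$.

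Any single non-affine Lipschitz function qualifies. So does $\{\mathrm{ReLU}(\pm t+\theta):|\theta|\le\theta_0\}$. The latter family covers trained batch normalization parameters with $\gamma\ne0$ and $|\beta/\gamma|\le\theta_0$, since $|\gamma|$ can be moved into the next weights. Put

$$\alpha=\mathbb E\phi'(g),\qquad u=\mathbb E\phi'(g)^2-\alpha^2,\qquad v=\operatorname{Var}\phi(g)-\alpha^2 .$$

For ReLU, $\alpha^2=u=1/4$ and $v=(\pi-2)/(4\pi)$.

**Definition.** Let $\Lambda_0,\dots,\Lambda_L\ge1$ and $0\le\rho<1$. A network is *$(\Lambda,\rho,\varepsilon)$-decorrelated* if the following hold, where at most $\varepsilon n$ neurons may be exempted from (C1) and (C2).

- **(C1)** If $a$ lies in a later layer than $b$, then $|\operatorname{Cov}(z_a,z_b)|\le\varepsilon$ and $|\operatorname{Cov}(z_a,\phi_b(z_b))|\le\varepsilon$.
- **(C2)** If $a\ne b$ lie in the same layer, then $|\operatorname{Cov}(z_a,z_b)|\le\rho+\varepsilon$.
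- **(C3)** $\operatorname{tr}(\Sigma^l-\Lambda_lI)_+\le\varepsilon n$ for every $l$.

**Theorem 2.** *There are rates $r(\Lambda,\rho)>1$, depending only on $\Lambda,\rho,\mathcal F$, with the following property. Given $L$, $(\Lambda_l)$, $\rho$ and $\delta>0$, there is $\varepsilon>0$ such that every $(\Lambda,\rho,\varepsilon)$-decorrelated network satisfies*

$$G_a\ \ge\ \prod_{l=0}^{L-1}r(\Lambda_l,\rho)-\delta$$

*for all but $\delta n$ neurons $a$ of layer $L$. For $\rho=0$ one may take*

$$r(\Lambda,0)=\min_{\phi\in\mathcal F}\frac{\Lambda\alpha^2+u}{\Lambda\alpha^2+v},\qquad\text{which for ReLU is}\quad\frac{\pi(\Lambda+1)}{\pi(\Lambda+1)-2}.\tag{2}$$

*Proof.* See Appendix A.5. □

To interpret (2), write $2\,\mathrm{ReLU}(t)=t+|t|$. The linear term transports variance and gradient alike. The term $|t|$ keeps the whole gradient but only a fraction $1-2/\pi$ of the variance. A weight vector can favor the linear term only by reading a direction in which $\Sigma^l$ has a large eigenvalue $\lambda$, and it then obtains the ratio $(\lambda+1)/(\lambda+1-2/\pi)$. The proof shows that no coordination between layers can do better.

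**Corollary 1.** *Given $G_0$, $\Lambda$ and $\rho<1$, there are $L_0$ and $\varepsilon>0$, independent of both width and depth, such that every network of depth at least $L_0$ with $G^{L_0}\le G_0$ violates one of (C1)–(C3) in layers $0,\dots,L_0$.*

*Proof.* Choose $L_0$ with $r(\Lambda,\rho)^{L_0}>2G_0+1$, and apply Theorem 2 to these layers with $\delta=1/2$. □

Since the corollary covers all weights, it applies at every step of every optimizer, including WarmUp, LARS and the source paper's LALC.

### 2.2 WHAT IS THE EFFECTIVE DEPTH?

The explosion is often described as exponential in an informal "effective depth". The next theorem gives that notion a definition. For a ReLU network, let

$$K_{ab}=\frac{\pi}{\pi-2}\operatorname{Cov}(z_a,|z_b|)^2$$

if $b$ lies in an earlier layer than $a$, and let $K_{ab}=0$ otherwise. When $z_b$ is normal, this is the squared correlation of $z_a$ with $|z_b|$. Let $p_j$ be the average row sum of $K^j$ over layer $L$.

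**Theorem 3.** *Given $L,\Lambda,M,\delta$, there is $\varepsilon>0$ such that every $(\Lambda,0,\varepsilon)$-decorrelated ReLU network with effective weights of spectral norm at most $M$ satisfies*

$$\Big|\,G^L-1-\frac2\pi\sum_{j=1}^L\Big(\frac{\pi}{\pi-2}\Big)^jp_j\,\Big|\le\delta .\tag{3}$$

*Proof.* See Appendix A.6. □

The proof also shows that the row sums of $K$ are asymptotically at most one for most neurons. We can therefore picture a walk that starts at a random output neuron, jumps from $a$ to $b$ with probability $K_{ab}$, and otherwise stops. If $\nu$ is its number of jumps, (3) reads $G^L\approx\mathbb E(\pi/(\pi-2))^\nu$. The effective depth $\nu$ counts the nonlinear terms through which a unit of variance has passed.

## 3 SOLUTIONS AVAILABLE TO THE NETWORK

None of (C1)–(C3) can be omitted from Theorem 2.

**Correlation across layers.** Take ReLU, $d=n$ and identity weights. Each layer has independent coordinates, so only (C1) fails. For $l\ge1$, the neuron $z^l_a$ is the standardization of $(X_a-\theta_l)_+$, where $\theta_1=0$ and $\theta_{l+1}=\theta_l+\mathbb E(g-\theta_l)_+\le\theta_l+1$. Given $g>\theta\ge0$, the density of $g-\theta$ is at most $1+\theta$. Hence

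$$G^L=\frac{\mathbb P(g>\theta_L)}{\operatorname{Var}(g-\theta_L)_+}\le\frac{2}{\mathbb E[(g-\theta_L)^2\mid g>\theta_L]}=O(L^2).$$

This example also shows that Theorem 1 needs its normality assumption.

**Duplicated neurons.** The identity $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$ allows $z^l=(O_lX,-O_lX)$ for any orthogonal matrices $O_l$, as in Balduzzi et al. (2017). For independent random $O_l$ and large $n$, (C1) holds with high probability, and (C3) holds with $\Lambda=2$. Only (C2) fails, and $G^L=1$.

**Large eigenvalues.** The third route needs no strongly correlated pair of neurons.

**Theorem 4.** *Let $\mathcal F$ consist of one activation. For all $\Lambda\ge1$, $L$ and $\varepsilon,\delta>0$, there is a $(\Lambda,0,\varepsilon)$-decorrelated network, with every $\Lambda_l=\Lambda$, for which $|G^L-r(\Lambda,0)^L|\le\delta$.*

*Proof.* See Appendix A.7. □

In the limit of weak pairwise correlation, a bounded gain at depth $L$ is therefore achievable exactly when $\Lambda$ is allowed to be at least of order $L$. For $\Lambda=1$ the construction is the usual random orthogonal initialization, which also satisfies the hypotheses of Theorem 1.

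The construction aligns the weights with the correlated directions. Theorem 2 of the source paper suggests that correlation helps even without alignment, but its equation (24) omits a nonzero cross term. Restoring that term gives the same mean variance as for independent inputs.

## 4 DISCUSSION & FUTURE WORKS

We have shown that correlation between activations is necessary for removing the explosion, and have determined the best rate when pairwise correlations are weak. We have not shown that gradient descent creates correlation, or which of the three routes it takes.

The results assume Gaussian input, equal widths and exact normalization statistics. The tolerance in Theorems 1–3 comes from a compactness argument and depends on $L$, although the one in Corollary 1 does not depend on the total depth. Explicit tolerances would be needed to apply the theorems numerically to a given model.

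Lemma 1 below, which replaces the gradient independence assumption, already allows data produced by a Lipschitz map of a Gaussian vector. Extending the forward analysis to such data remains open.

## A APPENDIX

### A.1 CONVENTIONS

If one of Theorems 1–3 failed, there would be a sequence of counterexamples with $\varepsilon\to0$. We therefore work with sequences of networks, with $L,\mathcal F,\Lambda_l,\rho$ fixed. All asymptotic notation refers to the sequence. A limit holds for *typical* neurons if it holds uniformly after discarding $o(n)$ of them.

All matrices have $O(n)$ rows. For a possibly random matrix, put

$$\|R\|_p^p=\frac1n\,\mathbb E\sum_{a,b}|R_{ab}|^p\qquad(p=2,4).$$

We write $R\approx S$ if $\|R-S\|_2\to0$, and use $\odot$ for the entrywise product. A matrix is

- *bounded* if its spectral norm is almost surely at most a constant;
- *diffuse* if it is bounded and $\|R\|_4\to0$;
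- *steady* if $R-\mathbb ER$ is diffuse;
- *summable* if it is deterministic and its absolute row and column sums are $O(1)$.

We use four elementary facts.

**(F1)** Multiplication by bounded matrices preserves $\approx$. A bounded matrix has $\|R\|_4^2=O(\|R\|_2)=O(1)$. It is therefore diffuse if uniformly bounded diffuse matrices approximate it arbitrarily well in $\limsup\|\cdot\|_2$.

**(F2)** $\|R\odot S\|_2\le\|R\|_4\|S\|_4$. The entrywise product of a diffuse matrix and a bounded one is thus $\approx0$.

**(F3)** Summable matrices are bounded on $\ell^2$ and $\ell^4$, so multiplying by one preserves diffuseness. A square diffuse matrix has $\frac1n\mathbb E\sum_a|R_{aa}|\to0$.

**(F4)** If $R$ is diffuse, then $\mathbb E\sum_bR_{ab}^4\to0$ for typical $a$. Conversely, a bounded deterministic matrix indexed by neurons is diffuse if $R_{ab}\to0$ for typical $a,b$.

For symmetric deterministic matrices, $S\gtrsim S'$ means that $S-S'$ is $\approx$ a positive semidefinite matrix. This relation survives conjugation by bounded matrices. By the Schur product theorem, it also survives entrywise multiplication by a positive semidefinite matrix with bounded entries.

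Let $\xi,\xi'$ be independent standard Gaussian vectors, and let $\xi_t=t\xi+\sqrt{1-t^2}\,\xi'$. For Lipschitz $f,h$,

$$\operatorname{Cov}(f(\xi),h(\xi))=\int_0^1\mathbb E\langle\nabla f(\xi),\nabla h(\xi_t)\rangle\,dt,\qquad \mathbb E(f-\mathbb Ef)^4\le25\,\mathbb E|\nabla f|^4.\tag{4}$$

The first is the Gaussian covariance identity. The second follows by applying the Poincaré inequality to $f$ and to $(f-\mathbb Ef)^2$. In particular, covariance matrices of $O(1)$-Lipschitz vector functions of $\xi$ are bounded.

### A.2 PRODUCTS OF GATES

A *smooth gate* is a bounded matrix $\operatorname{diag}(y(\xi))$, where $\mathbb Ey=0$ and $y$ is $O(1)$-Lipschitz in Euclidean norm. A *gate* is a bounded diagonal matrix $D(\xi)$ such that, for every $\eta>0$, some smooth gate $D^\eta$ has $\limsup\|D-D^\eta\|_2\le\eta$. The Lipschitz constant of $D^\eta$ may depend on $\eta$, but the bound on its spectral norm may not. Every gate has $\mathbb ED\approx0$.

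A *chain* is a product $P_0D_1P_1\cdots D_kP_k$, $k\ge0$, of deterministic diffuse matrices $P_i$ and gates $D_i$. A *word* is a product $HBH'^{\top}$, where $B$ is deterministic and bounded, and each of $H,H'$ is either the identity or a chain followed by a gate. All gates are functions of the same $\xi$, and they may be arbitrarily dependent.

**Lemma 1.** *Let $R$ be a chain, $Y$ a word and $D,D'$ gates. Let $Q$ be bounded and $P$ diffuse, both deterministic.*

*(a) $R$ is diffuse, and $\mathbb E[RD]$, $\mathbb E[DR]$, $\mathbb E[D'RD]$ are all $\approx0$.*

*(b) $Y$ is steady.*

*(c) $QDR$ is diffuse and $QD(Y-\mathbb EY)$ is steady.*

*(d) $\frac1n\mathbb E\operatorname{tr}(DYD'P)\to0$.*

*Proof.* Replacing every gate by its approximation changes each expression by $O(\eta)$ in $\limsup\|\cdot\|_2$. By (F1), we may assume that all gates are smooth.

For each expression $Z$ considered below, the product rule gives $dZ=\sum_jZ_j^-(dD_j)Z_j^+$. The sum is over the finitely many occurrences of gates $D_j=\operatorname{diag}(y^j)$, and the *left and right factors* $Z_j^-,Z_j^+$ are bounded. We first establish two rules.

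*Fluctuation rule: if for each $j$ one of $Z_j^\pm$ is diffuse, then $Z$ is steady.* Since $\nabla y^j$ is bounded,

$$|\nabla Z_{ab}|^2\le O(1)\sum_j\sum_c(Z_j^-)_{ac}^2(Z_j^+)_{cb}^2 .$$

For any matrices $S,S'$, Cauchy–Schwarz gives

$$\sum_{a,b}\Big(\sum_cS_{ac}^2S_{cb}'^2\Big)^2\le\|S'\|_{\rm op}^4\sum_{a,c}S_{ac}^4,$$

and the same holds with their roles exchanged. The rule follows from the inequality in (4).

*Mean rule: if every $Z_j^+$ is diffuse, then $\mathbb E[ZD]\approx0$.* Write $D=\operatorname{diag}(y)$. Then $\mathbb E[ZD]_{ab}=\operatorname{Cov}(Z_{ab},y_b)$, so (4) gives

$$\mathbb E[ZD]=\sum_j\int_0^1\mathbb E\big[Z_j^-(Z_j^+\odot\Theta_{j,t})\big]dt,\qquad\Theta_{j,t}=\nabla y^j(\xi)\nabla y(\xi_t)^\top .$$

The matrices $\Theta_{j,t}$ are bounded uniformly in $t$, and (F2) proves the rule.

(a) We induct on $k$, the case $k=0$ being immediate. Write $R=R'D_kP_k$. The factors of $R$ and $R'$ are shorter chains. Hence $R$ is steady and $\mathbb ER=\mathbb E[R'D_k]P_k\approx0$, so $R$ is diffuse. The mean rule applied to $R$, $R^\top$ and $D'R$ gives the three expectations.

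(b) A gate in $H$ has a chain as its left factor. A gate in $H'^\top$ has a chain as its right factor.

(c) The right factors of $QDR$ are chains, and its mean is $\approx0$ by (a). It is therefore diffuse. In $QD(Y-\mathbb EY)$, the gate $D$ has a diffuse right factor by (b). A gate in $H$ has a left factor of the form $QDR$, and a gate in $H'^\top$ has a chain as its right factor.

(d) The matrix $Z=YD'P$ is again a word. By (b) and (F3),

$$\tfrac1n\mathbb E\operatorname{tr}(DZ)=\tfrac1n\operatorname{tr}(\mathbb ED\,\mathbb EZ)+o(1)\to0.\qquad\square$$

### A.3 PROPAGATION WITH DETERMINISTIC WEIGHTS

Expand $\phi_a=\sum_kc_k(a)h_k$ in orthonormal Hermite polynomials, and let $\psi_a=\sum_{k\ge2}c_k(a)h_k$ be its nonlinear part. Then $\alpha=c_1$, $v=\sum_{k\ge2}c_k^2$ and $u=\sum_{k\ge2}kc_k^2\ge2v>0$. Put $C_k=\operatorname{diag}(c_k(a))$. For a correlation matrix $\Sigma$, define

$$\Psi(\Sigma)=\sum_{k\ge2}C_k\Sigma^{\odot k}C_k,\qquad\Psi'(\Sigma)=\sum_{k\ge2}k\,C_k\Sigma^{\odot(k-1)}C_k .$$

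These matrices are positive semidefinite. Their entries are $\mathbb E[\psi_a\psi_b]$ and $\mathbb E[\psi_a'\psi_b']$ under $N(0,\Sigma)$, and are respectively $O(\Sigma_{ab}^2)$ and $O(|\Sigma_{ab}|)$.

We write $\bar\psi(z)=\psi(z)-\mathbb E\psi(z)$, and similarly $\bar\phi(z)$. Stack all layers into one vector $z$. A sequence of networks is *regular* if every $z_a$ has variance one and

$$z=AX+P\bar\psi(z),\tag{5}$$

where $A$ is bounded, and $P$ is diffuse and strictly lower triangular by layers. Put

$$D=\operatorname{diag}(\psi_a'(z_a)),\qquad J=\nabla z=\sum_{k=0}^L(PD)^kA,\qquad\Sigma=\operatorname{Cov}z,\qquad T=\mathbb EJJ^\top .$$

The matrix $J$ is bounded, so $z$ is $O(1)$-Lipschitz. Also put

$$\Gamma_t=J(X)J(X_t)^\top,\qquad\Gamma=\int_0^1\Gamma_t\,dt.$$

Then $\mathbb E\Gamma_1=T$, and $\mathbb E\Gamma=\Sigma$ by (4).

**Proposition 1.** *In a regular sequence, $D$ is a gate, typical neurons are asymptotically normal, and*

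$$\operatorname{Cov}(\psi(z),X)=\mathbb E[DJ]\approx0,\qquad\operatorname{Cov}\psi(z)\approx\Psi(\Sigma),\qquad\mathbb E[DJJ^\top D]\approx\Psi'(\Sigma)\odot T.\tag{6}$$

*Proof. Step 1: $D$ is a gate.* Suppose that this holds for the part of $D$ in layers below $l$. Those blocks of $D(X)$ and $D(X_t)$ are then gates in $\xi=(X,X')$.

The restriction of $\Gamma_t$ to layers $\le l$ involves only these blocks, and is a sum of words. It is steady by Lemma 1(b). By dominated convergence, so is the restriction of $\Gamma$. In particular, the average of $\mathbb E|\Gamma_{aa}-1|$ over layer $l$ tends to zero.

For Lipschitz $C^1$ functions $f$, (4) gives

$$\mathbb E[z_bf(z)]=\sum_a\mathbb E[\partial_af(z)\,\Gamma_{ab}].\tag{7}$$

For continuous $h:\mathbb R\to[0,1]$, Stein's equation $f'(x)-xf(x)=h(x)-\mathbb Eh(g)$ has a $C^1$ solution with $|f'|\le2$ (Nourdin & Peccati, 2012, Chapter 3). Hence

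$$d_{\rm TV}(z_a,g)\le2\,\mathbb E|\Gamma_{aa}-1|.$$

By compactness of $\mathcal F$, each $\psi_a'$ is within $\eta$ in Gaussian $L^2$ of a Lipschitz function $f_a$ from a fixed finite list. These functions can be taken bounded independently of $\eta$. Since $\mathbb E\psi_a'(g)=0$, we have

$$\mathbb E(\psi_a'-f_a)^2(z_a)\le\eta^2+O(d_{\rm TV}(z_a,g)),\qquad|\mathbb E\psi_a'(z_a)|=O(d_{\rm TV}(z_a,g)).$$

Thus the smooth gate with entries $f_a(z_a)-\mathbb Ef_a(z_a)$ approximates the block of $D$ in layer $l$. This completes the induction.

The first assertion in (6) now follows from Gaussian integration by parts and Lemma 1(a), because $\mathbb E[DJ]=\sum_k\mathbb E[D(PD)^k]A$.

*Step 2: the errors in (6) are diffuse.* Let

$$\Delta=\operatorname{Cov}\psi(z)-\Psi(\Sigma),\qquad\Delta'=\mathbb E[D\Gamma_1D]-\Psi'(\Sigma)\odot T .$$

The subtracted matrices are summable, by Cauchy–Schwarz on the rows of $\Sigma$ and $T$. So $\Delta$ and $\Delta'$ are bounded and symmetric.

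Take typical $a,b$, and a fixed linear combination of $z_a,z_b$ with variance $\sigma^2$. By (7) and steadiness of $\Gamma$, its characteristic function satisfies $\chi'(s)=-s\sigma^2\chi(s)+o(1)$, locally uniformly in $s$. Along any subsequence on which $\Sigma_{ab},\phi_a,\phi_b$ converge, $(z_a,z_b)$ therefore converges in law to the corresponding Gaussian pair.

Fourth moments are bounded, so $\Delta_{ab}\to0$. Approximating $\psi'_a,\psi'_b$ by $f_a,f_b$ as in Step 1 gives $\mathbb E[D_{aa}D_{bb}]-\Psi'(\Sigma)_{ab}\to0$. Since $\Gamma_1$ is steady, $\Delta'_{ab}\to0$ as well. By (F4), both matrices are diffuse.

*Step 3: each error is tested against itself.* We have

$$\|\Delta\|_2^2=\int_0^1\tfrac1n\mathbb E\operatorname{tr}\big(D(X)\Gamma_tD(X_t)\Delta\big)dt-\tfrac1n\operatorname{tr}\big(\Psi(\Sigma)\Delta\big),$$

$$\|\Delta'\|_2^2=\tfrac1n\mathbb E\operatorname{tr}(D\Gamma_1D\Delta')-\tfrac1n\operatorname{tr}\big((\Psi'(\Sigma)\odot T)\Delta'\big).$$

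The errors are deterministic and diffuse. In each line, the first term therefore tends to zero by Lemma 1(d), and the second by (F3). □

Call a regular sequence *plain* if the blocks of $\Sigma$ between different layers are diffuse and

$$z^{l+1}=W^l\bar\phi(z^l)+V^lX,\qquad W^l,V^l\text{ bounded},\quad V^l\approx0 .$$

In this case, (F2) shows that $\Psi(\Sigma)$ and $\Psi'(\Sigma)\odot T$ are $\approx$ their block diagonal parts. By (5), $z^k$ is a linear function of $X$ and of $\bar\psi$ in layers below $k$. Hence (6) gives

$$\operatorname{Cov}(z^k,\psi(z^m))\approx0,\qquad\mathbb E[\nabla z^k\,\nabla\psi(z^m)^\top]\approx0\qquad(m\ge k).\tag{8}$$

Let $T^l$ be the block of $T$ in layer $l$. Since $\bar\phi(z)=C_1z+\bar\psi(z)$, we obtain

$$\begin{aligned}\operatorname{Cov}\phi(z^l)&\approx C_1\Sigma^lC_1+\Psi(\Sigma^l),\\ \mathbb E[\nabla\phi(z^l)\nabla\phi(z^l)^\top]&\approx C_1T^lC_1+\Psi'(\Sigma^l)\odot T^l.\end{aligned}\tag{9}$$

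Conjugating these two lines by $W^l$ gives $\Sigma^{l+1}$ and $T^{l+1}$, up to $\approx$.

### A.4 FROM ARBITRARY WEIGHTS TO PLAIN NETWORKS

**Lemma 2.** *Let $\Sigma$ be a bounded correlation matrix of one layer, satisfying (C2) and (C3) with $\varepsilon\to0$. Then $\Sigma\lesssim\Lambda I$, and $\Psi(\Sigma)\gtrsim sI$ for some $s=s(\Lambda,\rho,\mathcal F)>0$.*

*Proof.* Capping the eigenvalues of $\Sigma$ at $\Lambda$ gives a matrix $\Sigma'\approx\Sigma$, which proves the first claim.

Let $\rho'=(1+\rho)/2$. Let $H$ be the off-diagonal part of $\Sigma'$, with entries clipped to $[-\rho',\rho']$. Clipping is 1-Lipschitz and leaves the typical off-diagonal entries of $\Sigma$ unchanged. Thus $\Sigma^{\odot k}\approx I+H^{\odot k}$ for each fixed $k$.

The absolute row sums of $H^{\odot k}$ are at most $\Lambda^2\rho'^{\,k-2}$. Hence $\Sigma^{\odot k}\gtrsim\frac12I$ for each $k\ge k_0$, where $k_0=k_0(\Lambda,\rho)\ge2$.

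A non-affine Lipschitz function is not a polynomial. By compactness, there are $k_1$ and $s>0$ such that $\sum_{k=k_0}^{k_1}c_k^2\ge2s$ throughout $\mathcal F$. Keep these terms of $\Psi(\Sigma)$ and discard the others, which are positive semidefinite. □

**Lemma 3.** *Let $z$ be a regular ReLU sequence with $\Sigma-I$ diffuse. Let $F=BX+Q\bar\psi(z)\in\mathbb R^n$, with $B,Q$ deterministic and bounded. If $F_a$ tends in law to $N(0,1)$ for typical $a$, then $Q$ is diffuse.*

*Proof.* Let $\Xi=\int_0^1\nabla F(X)J(X_t)^\top dt$. Then

$$\Xi-QD=\int_0^1BJ(X_t)^\top dt+QD(\Gamma-\Sigma)+QD(\Sigma-I).$$

This matrix is steady by Lemma 1(b) and (c). Call its mean $\mu$. For typical $a,b$, put $Y=F_a-\mu_{ab}z_b-Q_{ab}\psi(z_b)$. Then

$$\int_0^1\langle\nabla Y(X),\nabla z_b(X_t)\rangle\,dt=\Xi_{ab}-(\mu_{ab}+Q_{ab}D_{bb})\Gamma_{bb}\to0\quad\text{in }L^1 .$$

By (4), $\chi(s,w)=\mathbb Ee^{isz_b+iwY}$ satisfies $\partial_s\chi=-s\chi+o(1)$, locally uniformly. So $\chi(s,w)=e^{-s^2/2}\chi(0,w)+o(1)$.

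Take any subsequence on which $\mu_{ab}\to p$, $Q_{ab}\to q$ and the law of $Y$ converges. In the limit, a standard normal variable is the sum of $pg+q\psi(g)$ and an independent variable. By the theorem of Cramér (1936), independent summands of a normal variable are normal or constant. The third moment of the centered variable $pg+q\psi(g)$ must therefore vanish.

Here $\psi(g)=(|g|-m)/2$ with $m=\sqrt{2/\pi}$, and that moment equals

$$qm\Big(\frac{3p^2}{2}+\frac{q^2}{8}\Big(\frac4\pi-1\Big)\Big).$$

Hence $q=0$, and (F4) finishes the proof. □

**Lemma 4.** *Suppose a sequence of networks $z$ satisfies the hypotheses of Theorem 1 or Theorem 2 with $\varepsilon\to0$. After appending independent Gaussian coordinates to $X$, there is a plain sequence $\tilde z$ with the same activations and $\mathbb E|z-\tilde z|^2=o(n)$. It satisfies the same hypotheses. If the effective weights are bounded, one can take $\tilde z=z$.*

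*Proof.* We first note that the hypotheses pass to any such approximation. For typical $a$ we have $\mathbb E(z_a-\tilde z_a)^2\to0$, which transfers marginal laws and pairwise covariances. By Cauchy–Schwarz, the covariance matrices of $z^l$ and of $\phi(z^l)$ change by $o(n)$ in trace norm, which transfers (C3).

Under the hypotheses of Theorem 1, we also have $\tilde\Sigma^l\approx I$, because this matrix is bounded and has trace $n$. Lemma 2 then applies with $\Lambda=1$ and $\rho=0$.

Suppose that a plain approximation has been built through layer $l$. Let $W$ be the next effective weight matrix, so that $z^{l+1}=W\bar\phi(z^l)$.

*Step 1: bounding the weights.* Let $\Omega=\operatorname{Cov}\phi(z^l)$. By (9) and Lemma 2, $\Omega$ is within $o(n)$ in trace norm of a matrix that is at least $sI$. The projection $\Pi$ onto its eigenvalues below $s/2$ therefore has rank $o(n)$.

The matrix $Y=W\Omega^{1/2}$ satisfies $YY^\top=\Sigma^{l+1}$. Cap its singular values at $\sqrt{\Lambda_{l+1}}$ to obtain $Y'$. Set $W'=Y'\Omega^{-1/2}(I-\Pi)$, with the inverse taken on the range of $I-\Pi$. Then $\|W'\|_{\rm op}^2\le2\Lambda_{l+1}/s$, and

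$$\mathbb E|(W-W')\bar\phi(z^l)|^2=\|Y-Y'(I-\Pi)\|_F^2\le2\operatorname{tr}(\Sigma^{l+1}-\Lambda_{l+1}I)_++2\Lambda_{l+1}\operatorname{rank}\Pi=o(n).$$

So $F=W'\bar\phi(\tilde z^l)$ satisfies $\mathbb E|F-z^{l+1}|^2=o(n)$. Its standard deviations $\sigma_a$ obey $\sum_a(\sigma_a-1)^2=o(n)$. Define

$$\tilde z^{l+1}_a=\frac{F_a}{\max(1,\sigma_a)}+\sqrt{(1-\sigma_a^2)_+}\;X_a^{\rm new}.$$

This layer has unit variances, has the form required of a plain network, and approximates $z^{l+1}$. Layer $0$ is built in the same way with $\Omega=I$. If the effective weights are bounded, we skip this step.

From now on we drop the tildes, and $z$ denotes layers $0,\dots,l$. Unrolling the recursion gives $z^{l+1}=BX+Q\bar\psi(z)$ with $B,Q$ bounded. It remains to show that $Q$ and $\operatorname{Cov}(z^{l+1},z)$ are diffuse.

*Step 2: the case of Theorem 2.* By (C1) and (F4), both $\operatorname{Cov}(z^{l+1},z)$ and $\operatorname{Cov}(z^{l+1},\psi(z))$ are diffuse. By (6), the latter is $\approx Q\Psi$, where $\Psi=\Psi(\Sigma)$.

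The matrix $\Psi$ is summable. By Lemma 2 in each layer, $\Psi\gtrsim sI$ for some constant $s>0$, so only $o(n)$ of its eigenvalues lie below $s/2$. Choose a constant $c\ge\max(s,\|\Psi\|_{\rm op})$.

For fixed $j$, the matrix $Q-Q(I-\Psi/c)^j$ equals $Q\Psi$ times a polynomial in $\Psi$, so it is diffuse by (F3). The remainder $Q(I-\Psi/c)^j$ is bounded uniformly in $j$, and

$$\limsup\|Q(I-\Psi/c)^j\|_2\le O(1)\,\big(1-\tfrac{s}{2c}\big)^j .$$

Letting $j\to\infty$, (F1) shows that $Q$ is diffuse.

*Step 3: the case of Theorem 1.* Here $\Sigma-I$ is diffuse, so Lemma 3 shows that $Q$ is diffuse. Let $Q^k$ be its block of columns in layer $k$. Unrolling only as far as layer $k$ gives

$$z^{l+1}=Q^kC_1z^k+\sum_{m=k}^lQ^m\bar\psi(z^m)+VX,\qquad V\approx0 .$$

By (8), $\operatorname{Cov}(z^{l+1},z^k)\approx Q^kC_1\Sigma^k\approx\frac12Q^k$, which is diffuse. □

### A.5 PROOF OF THEOREMS 1 AND 2

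For Theorem 1, take $\Lambda_l=1$ and $\rho=0$ throughout.

*Step 1: the plain approximation explodes.* Let $\lambda_l=\prod_{k<l}r(\Lambda_k,\rho)$. We show that $T^l\gtrsim\lambda_l\Sigma^l$ in the network of Lemma 4. Layer $0$ is linear, so $T^0=\Sigma^0$.

Assume the claim at layer $l$. Abbreviate $\Sigma=\Sigma^l$, $\Lambda=\Lambda_l$ and $r=r(\Lambda,\rho)$. By (9), the claim at the next layer follows from

$$C_1\Sigma C_1+\Psi'(\Sigma)\odot\Sigma\ \gtrsim\ r\big(C_1\Sigma C_1+\Psi(\Sigma)\big).$$

Since $\Sigma\lesssim\Lambda I$, it suffices to prove

$$\Psi'(\Sigma)\odot\Sigma-r\Psi(\Sigma)\ \gtrsim\ (r-1)\Lambda C_1^2.\tag{10}$$

If $\rho=0$, then $\Sigma-I$ is diffuse, and the left side is $\approx\operatorname{diag}(u_a-rv_a)$. So (10) holds for the rate (2). This rate exceeds one because $u>v$ on the compact family $\mathcal F$.

If $\rho>0$, take $s$ from Lemma 2, let $\alpha_*=\max_{\mathcal F}|\alpha|$, and define

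$$r(\Lambda,\rho)=1+\frac{s}{s+\Lambda\alpha_*^2}\in(1,2].$$

The Hermite expansions give $\Psi'(\Sigma)\odot\Sigma\succeq2\Psi(\Sigma)$. The left side of (10) is thus $\gtrsim(2-r)sI=(r-1)\Lambda\alpha_*^2I$, as required.

Taking diagonals shows that the gains of the approximation satisfy $\tilde G_a\ge\lambda_L-o(1)$ for typical $a$ in layer $L$.

*Step 2: the original network has at least this gain.* Let $J$ and $\tilde J$ be the two Jacobians. For $t<1$, let $\mathcal S_tf(x)=\mathbb Ef(tx+\sqrt{1-t^2}X')$. Gaussian integration by parts and Bessel's inequality give $|\mathcal S_t\nabla f|^2\le(1-t^2)^{-1}\mathcal S_t(f^2)$. For fixed $t$, it follows that

$$\|\mathcal S_tJ-\mathcal S_t\tilde J\|_2^2\le\frac{\mathbb E|z-\tilde z|^2}{n(1-t^2)}\to0 .$$

A smooth gate satisfies $\|D(X)-D(X_t)\|_2^2=O(1-t)$. By approximation, every gate satisfies

$$\lim_{t\to1}\limsup\|D(X)-D(X_t)\|_2=0.$$

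The same holds for $\tilde J$, which is a polynomial in a gate with bounded coefficients. By Jensen's inequality and the preceding estimate, $\lim_{t\to1}\limsup\|\tilde J-\mathcal S_tJ\|_2=0$.

Finally, $\mathcal S_t$ contracts the $L^2$ norm of each row of $J$. For every $t$, therefore,

$$\frac1n\sum_a\Big(\sqrt{\tilde G_a}-\sqrt{G_a}\Big)_+^2\le\|\tilde J-\mathcal S_tJ\|_2^2 .$$

The left side must tend to zero. Hence $G_a\ge\lambda_L-o(1)$ for typical $a$ in layer $L$. This proves Theorem 2 and the lower bound in Theorem 1.

*Step 3: equality in Theorem 1.* With bounded effective weights, the network itself is plain and $\Sigma^l\approx I$. If $T^l\approx\lambda I$, then (9) gives

$$I\approx(\alpha^2+v)W^lW^{l\top},\qquad T^{l+1}\approx\lambda(\alpha^2+u)W^lW^{l\top}.$$

Thus $T^{l+1}\approx\lambda\frac{\pi}{\pi-1}I$, and induction finishes the proof. □

### A.6 PROOF OF THEOREM 3

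By Lemma 4 the network is plain, and $\Sigma-I$ is diffuse because $\rho=0$. Let $\tau=(G_a)$ be the diagonal of $T$. Equations (5) and (6), together with (F2), give

$$\Sigma\approx AA^\top+vPP^\top,\qquad T\approx AA^\top+uP\operatorname{diag}(\tau)P^\top,\qquad\operatorname{Cov}(z,\psi(z))\approx vP .$$

Put $K_*=vP^{\odot2}$ and $\kappa=u/v=\pi/(\pi-2)$. The first relation shows that typical row sums of $K_*$ are at most $1+o(1)$. Subtracting the diagonals of the first two relations gives

$$\tau-\mathbf 1=\kappa K_*(\tau-\mathbf 1)+(\kappa-1)K_*\mathbf 1+e,\qquad|e|^2=o(n).$$

The matrix $K_*$ is summable and $K_*^{L+1}=0$. Since $1-1/\kappa=2/\pi$, solving gives

$$\tau=\mathbf 1+\frac2\pi\sum_{j=1}^L\kappa^jK_*^j\mathbf 1+e',\qquad|e'|^2=o(n).$$

Below the block diagonal, $K_{ab}=\operatorname{Cov}(z_a,\psi(z_b))^2/v$. So $K$ is summable, and the third relation with Cauchy–Schwarz gives $\sum_{a,b}|K_{ab}-(K_*)_{ab}|=o(n)$. By telescoping, the same bound holds for $K^j-K_*^j$. Averaging over layer $L$ proves (3). □

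### A.7 PROOF OF THEOREM 4

Let $n\to\infty$, $d=\lceil n/\Lambda\rceil$ and $r=r(\Lambda,0)$. For $n\times d$ matrices $U_l$ with orthonormal columns, define

$$y^0=X,\qquad z^l=\mathrm{BN}(U_ly^l),\qquad y^{l+1}=U_l^\top\bar\phi(z^l).$$

This is a network of the form (1), with weights $U_{l+1}U_l^\top$.

We use a standard concentration fact. Let $U$ be uniformly random. Let $S$ and $S'$ be bounded deterministic matrices of sizes $d\times d$ and $d\times O(n)$. With probability tending to one, all entries of

$$USU^\top-\frac{\operatorname{tr}S}{n}I\qquad\text{and}\qquad US'$$

are $O(\sqrt{\log n/n})$. Indeed, each entry is a centered $O(1)$-Lipschitz function of at most two rows of a Haar orthogonal matrix, so concentration of measure and a union bound apply.

Put $w_0=1$, and $w_l=\Lambda\alpha^2+v$ for $l\ge1$. We choose the $U_l$ in order, maintaining that $y^l$ is $O(1)$-Lipschitz and

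$$\operatorname{Cov}y^l\approx w_lI,\qquad\mathbb E[\nabla y^l\nabla y^{l\top}]\approx r^lw_lI.\tag{11}$$

This holds for $l=0$. Given (11), choose $U_l$ by the concentration fact. Take $S=\operatorname{Cov}y^l$, and let $S'$ consist of the covariances of $y^l$ with all earlier $z_b$ and $\phi(z_b)$.

Every coordinate of $U_ly^l$ then has variance $w_l/\Lambda+o(1)$, so the effective weights are bounded. Conditions (C1) and (C2) hold with $\rho=0$ and $\varepsilon\to0$. Moreover,

$$\Sigma^l\approx\Lambda U_lU_l^\top,\qquad T^l\approx r^l\Sigma^l,$$

and the first relation gives (C3). By Lemma 4, the network through layer $l$ is plain. The two matrices in (9) are therefore approximately $\alpha^2\Sigma^l+vI$ and $r^l(\alpha^2\Sigma^l+uI)$. Conjugating by $U_l^\top$ proves (11) for $l+1$.

At the last layer, $T^L\approx r^L\Sigma^L$, so $G^L\to r^L$. □
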